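\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spr}

\title{\LARGE\bf A Short Proof of Linear Convergence for Retraction-Free\\ Decentralized Optimization on the Stiefel Manifold}
\author{Claude}
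\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Decentralized Retraction-Free Gradient Tracking (DRFGT), for which Sun, Chen, Garcia and Shahrampour obtained a global $\mathcal O(1/K)$ rate and a local linear rate under a Riemannian Polyak--\L ojasiewicz (P\L) condition. We derive both from one observation: the disagreement among the agents contracts faster than the landing field can shrink. At every iteration it is therefore at most a small multiple of the field, plus a geometric transient. The average iterate follows the centralized landing method with a small relative error, and no linear system has to be analyzed. The proof allows a wider range of step sizes, independent of the P\L\ constant, and doubles the guaranteed rate. We also make two necessary corrections to the original statements.
\end{abstract}

\section{Introduction}

We consider $n$ agents that cooperate over a network to solve
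\begin{equation}\label{eq:problem}
\min_{x_1,\dots,x_n\in\R^{d\times r}}\ \frac1n\sum_{i=1}^n f_i(x_i)
\qquad\text{s.t.}\quad x_1=\dots=x_n\in\St\triangleq\{x\mid x^\top x=I_r\},
\end{equation}
where each $f_i$ is smooth and possibly non-convex. We write $f=\frac1n\sum_i f_i$.

Riemannian methods return to the Stiefel manifold $\St$ after each step, at the price of a matrix factorization. The landing method \cite{AP} needs only matrix products and is feasible in the limit. Sun, Chen, Garcia and Shahrampour \cite{SCGS} combined it with gradient tracking to obtain DRFGT. Their main theorem is local linear convergence under a P\L\ condition \cite[Thm.~IV.11]{SCGS}. It comes with a global $\mathcal O(1/K)$ bound \cite[Thm.~IV.7]{SCGS}.

Their proofs treat the consensus error, the tracking error and the optimality gap as coupled states. The global bound comes from inverting a $2\times2$ system, and the local one from the spectral radius and Perron vector of a separate $3\times3$ system. We remove the coupling before looking at any function value. If $e_k$ is a weighted sum of the two network errors and $g_k$ is the norm of the landing field at the average iterate, then
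\begin{equation}\label{eq:key}
e_{k+1}-\eta g_{k+1}\le q\,(e_k-\eta g_k),
\end{equation}
where $q<1$ and $\eta$ is quadratic in the step size. After \eqref{eq:key}, what remains is a centralized descent argument.

\begin{table}[h]
\centering
\caption{The two analyses of DRFGT. $\alpha$: step size; $\rho,\mu'$: the constants of Section~\ref{sec:merit}.}
\begin{tabular}{lcc}
\toprule
 & \cite{SCGS} & This paper\\
\midrule
Control of network errors & two linear systems & inequality \eqref{eq:key}\\
Step size depends on the P\L\ constant & yes & no\\
Initial condition & domination by a Perron vector & one scalar bound (weaker)\\
Guaranteed linear rate & $1-\alpha\rho\mu'/8$ & $1-\alpha\rho\mu'/4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item A single induction proves \eqref{eq:key} and keeps all iterates near the manifold (Proposition~\ref{prop:rel}).
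\item A single descent inequality then gives the global rate (Theorem~\ref{thm:global}) and the local linear rate (Theorem~\ref{thm:local}). No lemma of \cite{SCGS} is assumed. The only imported result is the centralized inequality of \cite{AVGA} that defines $\rho$, which \cite{SCGS} imports too.
\item To confirm that nothing is lost, we recover the matrix form of \cite[Thm.~IV.11]{SCGS} with its original constants (Corollary~\ref{cor:matrix}). The convergence proofs do not use it.
\item The statements in \cite{SCGS} omit the initial tracking error, as well as a sign condition that their proof uses. We include both, and show in Section~\ref{sec:corr} that the statements fail otherwise.
\end{itemize}

\section{Related Literature}

\subsection{Retraction-Free Optimization on Manifolds}
The landing method is due to Ablin and Peyr\'e \cite{AP}. Ablin, Vary, Gao and Absil \cite{AVGA} extended it to $\St$ and analyzed it with a merit function from \cite{GLY}. The centralized linear rate is treated in \cite{SCGS2}, and we follow the induction used there and in \cite{SCGS} to keep the iterates near the minimizers. Our safety computation and the upper bounds in Lemmas~\ref{lem:growth} and~\ref{lem:polar} are adapted from \cite{SCGS,AVGA} and proved again here. We obtain quadratic growth from \L ojasiewicz's bound on the length of a trajectory \cite{Loj}; see also \cite{KNS,RB}.

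\subsection{Decentralized Methods and Their Analysis}
Gradient tracking \cite{DS,QL} was brought to $\St$ with retractions in \cite{CGHS} and with a penalty in \cite{WL}. It is usually analyzed through linear systems of inequalities \cite{QL,XKK}, or through Lyapunov functions containing the network errors \cite{BLL,Alg}. In the Euclidean setting, step size bounds free of the growth constant are known; see for example \cite{Alg}.

The closest argument to ours is that of Li and Hu \cite{LH}. For a retraction-free EXTRA method they merge the two network errors into one norm, derive a scalar recursion, and sum it over time to get an $\mathcal O(1/K)$ rate. We merge the errors in the same spirit. The additional step is to subtract a \emph{lower} bound on $g_{k+1}$, which makes the estimate pointwise. We are not aware of this step in earlier work on gradient tracking, although it is an instance of the invariant cone principle in dynamical systems \cite{Tem}. Gradient methods with relative error are classical \cite{Pol}.

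\section{Preliminaries}

\subsection{Notations}
We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\spr$ for the spectral radius. We set $\sym A=(A+A^\top)/2$, $\sk A=(A-A^\top)/2$, and $\cD(\cS,\delta)=\{x\mid\dist(x,\cS)\le\delta\}$. Inequalities between vectors are entrywise.

\subsection{The Landing Field}
Fix $\lambda>0$ and $\epsilon\in(0,3/4)$. The safety region is $\St^\epsilon=\{x\mid\|x^\top x-I\|\le\epsilon\}$. On $\St^{\epsilon/2}$ the squared singular values of $x$ lie in $[5/8,11/8]$, so $\|x\|_2\le6/5$. Put
\[
\grad f(x)=\sk(\nabla f(x)x^\top)x,\qquad p(x)=\tfrac14\|x^\top x-I\|^2,\qquad
\Lambda=\grad f+\lambda\nabla p,
\]
where $\nabla p(x)=x(x^\top x-I)$. The local fields $\Lambda_i$ are defined from $f_i$ in the same way, and they average to $\Lambda$. Since $x^\top\grad f(x)$ is skew-symmetric, $\grad f\perp\nabla p$.

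\subsection{Technical Assumptions}
\begin{assumption}[Network]\label{as:net}
The mixing matrix $W$ is symmetric and doubly stochastic, and $\sigma\triangleq\|W-\one\one^\top/n\|_2<1$. We write $\tau=1-\sigma$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, $f$ is $C^2$, and $\|\grad f_i\|\le G$ on $\St^\epsilon$.
\end{assumption}

These two assumptions hold throughout. They give $\|\Lambda_i\|\le B\triangleq G+\lambda\epsilon(1+\epsilon)$ on $\St^\epsilon$. The next one is needed only for the linear rate.

\begin{assumption}[Local P\L\ Condition]\label{as:PL}
Let $\cS$ be the set of local minimizers of $f$ on $\St$ that have a given value $f^*$. For some $\mu,\delta>0$,
\[
0\le f(x)-f^*\le\frac1{2\mu}\|\grad f(x)\|^2\qquad\text{on }\St\cap\cD(\cS,2\delta).
\]
\end{assumption}

The left inequality is the sign condition discussed in Section~\ref{sec:corr}.

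\subsection{The Merit Function and the Constants}\label{sec:merit}
Define
\[
\cL(x)=f(x)-\tfrac12\langle\sym(x^\top\nabla f(x)),\,x^\top x-I\rangle+\gamma p(x),
\]
where, with $s=\max_{\St^\epsilon}\|\sym(x^\top\nabla f(x))\|$ and $\hat L=\max\{L,\max_{\St^\epsilon}\|\nabla f\|\}$,
\begin{equation}\label{eq:gamma}
\gamma\ge\frac2{3-4\epsilon}\Big(L(1-\epsilon)+3s+\hat L^2\frac{(1+\epsilon)^2}{\lambda(1-\epsilon)}\Big).
\end{equation}

\begin{proposition}[{\cite[Sec.~2.2]{AVGA}}]\label{prop:AVGA}
Let $\rho=\min\{\frac12,\frac{\gamma}{4\lambda(1+\epsilon)}\}$. Then $\langle\nabla\cL,\Lambda\rangle\ge\rho\|\Lambda\|^2$ on $\St^\epsilon$.
\end{proposition}

We keep the constants of \cite{SCGS}. As there, $L'\ge\hat L$ is a common Lipschitz constant on $\St^\epsilon$ for $\nabla\cL$ and all $\Lambda_i$, and
\[
C=\frac{3L'}{\lambda(1-\epsilon)}+2,\qquad
\frac1{\mu'}=\max\Big\{\frac1\mu,\ \frac{2(3+2\epsilon)^2\hat L^2+\mu L'}{2\mu\lambda^2(1-\epsilon)^2}\Big\}.
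\]
For $x\in\St$ we have $\langle\Lambda(tx)-\Lambda(x),x\rangle=\lambda t(t^2-1)\|x\|^2$. Letting $t\downarrow1$ gives the first of the following bounds, which implies the other two:
\begin{equation}\label{eq:const}
2\lambda\le L',\qquad C\ge8,\qquad\mu'\le2\lambda^2/L'\le L'/2.
\end{equation}

\section{Main Results}
We recall the algorithm, reduce it to an inexact centralized method, and deduce the two rates. The proofs are in the Appendix.

\subsection{The DRFGT Iteration}
Starting from $x_{i,0}=x_0\in\St^{\epsilon/2}$ and $y_{i,0}=\Lambda_i(x_0)$, agent $i$ computes
\begin{equation}\label{eq:alg}
x_{i,k+1}=\sum_jW_{ij}x_{j,k}-\alpha y_{i,k},\qquad
y_{i,k+1}=\sum_jW_{ij}y_{j,k}+\Lambda_i(x_{i,k+1})-\Lambda_i(x_{i,k}).
\end{equation}
Bars denote averages over the agents. Averaging \eqref{eq:alg} gives
\begin{equation}\label{eq:avg}
\bar x_{k+1}=\bar x_k-\alpha\bar y_k,\qquad\bar y_k=\frac1n\sum_i\Lambda_i(x_{i,k}).
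\end{equation}
Our only condition on the step size is
\begin{equation}\label{eq:step}
0<\alpha\le\min\Big\{\frac{\tau^2\epsilon}{20\sqrt n\,B},\ \frac{\tau^2\lambda\epsilon^2}{16L'B},\ \frac\rho{2L'},\ \frac\tau{L'}\sqrt{\frac\rho{10C}}\Big\}.
\end{equation}
The first two entries are among the four that define the safe step size $\alpha_{safe}$ of \cite{SCGS}. Set
\[
a=\alpha L',\qquad\eta=5a^2/\tau^2,\qquad q=1-\tfrac7{16}\tau.
\]
From \eqref{eq:const}, \eqref{eq:step} and $B\ge\lambda\epsilon(1+\epsilon)$ we get
\begin{equation}\label{eq:small}
a\le\frac{\tau^2}{32},\qquad\eta\le\frac\rho{2C}\le\frac1{32},\qquad\alpha\rho\mu'\le\frac\tau{128},\qquad 1-q^2\ge\frac23\tau.
\end{equation}

\subsection{Relative Error Analysis}\label{sec:rel}
Bold letters denote stacks over the agents, with $\bar\X_k=\one\otimes\bar x_k$, $\bar\Y_k=\one\otimes\bar y_k$ and $\W=W\otimes I_d$. Define
\[
u_k=\frac{\|\X_k-\bar\X_k\|}{\sqrt n},\qquad w_k=\frac{\|\Y_k-\bar\Y_k\|}{\sqrt n},\qquad
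e_k=L'u_k+\frac{2a}\tau w_k,\qquad g_k=\|\Lambda(\bar x_k)\|.
\]
Let $D_k=\bar y_k-\Lambda(\bar x_k)$ be the error in the direction taken by the average iterate.

\begin{proposition}[Safety and Relative Error]\label{prop:rel}
Under \eqref{eq:step}, for every $k$ the segment $[\bar x_k,\bar x_{k+1}]$ lies in $\St^{\epsilon/2}$, all $x_{i,k}$ lie in $\St^\epsilon$, and
\begin{equation}\label{eq:rel}
\|D_k\|\le L'u_k\le e_k\le\eta g_k+q^ke_0.
\end{equation}
\end{proposition}

A relative error this small costs only a fraction of the descent. We measure the transient by
\[
E\triangleq\frac{2\alpha C^2e_0^2}{\rho\tau},
\]
which is $\mathcal O(\alpha^3)$ because $e_0=2aw_0/\tau$.

\begin{lemma}[Descent]\label{lem:descent}
Under \eqref{eq:step},
\[
\cL(\bar x_{k+1})-\cL(\bar x_k)\le-\frac{\alpha\rho}2g_k^2+\frac{\alpha C^2}{2\rho}\|D_k\|^2
\le-\frac{\alpha\rho}4g_k^2+\frac\tau2Eq^{2k}.
\]
\end{lemma}

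\subsection{Global Convergence}\label{sec:global}
\begin{theorem}[Global Convergence]\label{thm:global}
Assume \eqref{eq:step}, and let $R_K=\cL(\bar x_0)-\cL(\bar x_K)+E$, which is bounded in $K$. Then
\[
\frac1K\sum_{k=0}^{K-1}\|\Lambda(\bar x_k)\|^2\le\frac{4R_K}{\alpha\rho K},\qquad
\frac1K\sum_{k=1}^K\|\X_k-\bar\X_k\|^2\le\frac nK\Big(\frac{125\alpha^3L'^2}{\rho\tau^4}R_K+\frac{30\alpha^2w_0^2}{\tau^3}\Big).
\]
\end{theorem}

This covers the step sizes of \cite[Thm.~IV.7]{SCGS}. Those are safe and satisfy $a\le\rho/8$ and $a^3\le\rho(1-\sigma^2)^4/(64(1+\sigma^2)^2C^2)$. Multiplying these two bounds and using
\begin{equation}\label{eq:gap}
(1-\sigma^2)^2/(1+\sigma^2)\le2\tau^2
\end{equation}
gives $a^4\le\rho^2\tau^4/(128C^2)$, hence \eqref{eq:step}. Apart from the terms caused by $w_0$, our first bound is the one stated there. By \eqref{eq:gap}, our second has a smaller constant.

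\subsection{Local Linear Convergence Under the P\L\ Condition}\label{sec:local}
Write $\ell=\cL-f^*$. The following lemma does not involve the network.

\begin{lemma}[Local Growth]\label{lem:growth}
Let Assumption~\ref{as:PL} hold. If $x\in\St^{\epsilon/2}\cap\cD(\cS,\delta)$ and $\ell(x)\le\mu'\rho^2\delta^2/7$, then
\[
\max\Big\{\frac{\mu'\rho^2}4\dist(x,\cS)^2,\ \frac\rho{2L'}\|\Lambda(x)\|^2\Big\}\le\ell(x)\le\frac1{\mu'}\|\Lambda(x)\|^2.
\]
\end{lemma}

\begin{theorem}[Local Linear Convergence]\label{thm:local}
Let Assumption~\ref{as:PL} and \eqref{eq:step} hold, and put $V_k=\ell(\bar x_k)+Eq^{2k}$. If $\bar x_0\in\cD(\cS,\delta)$ and $V_0\le\mu'\rho^2\delta^2/7$, then for all $k$ we have $\bar x_k\in\cD(\cS,\delta)$ and
\[
0\le\cL(\bar x_k)-f^*\le V_k\le\Big(1-\frac{\alpha\rho\mu'}4\Big)^kV_0.
\]
Moreover, $\dist(\bar x_k,\cS)^2$, $\|\Lambda(\bar x_k)\|^2$, $\|\X_k-\bar\X_k\|^2$ and $\|\Y_k-\bar\Y_k\|^2$ are at most constant multiples of $V_k$.
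\end{theorem}

Since \eqref{eq:key} holds at every step, any iteration of a run may serve as time $0$ in this theorem.

We now state the result in the form given in \cite[Thm.~IV.11]{SCGS}. Let $\beta=1-\sigma^2$, $\Theta=(1+\sigma^2)/\beta$, $\Phi=\frac{4L'}{\rho\mu'}+\frac{8L'C^2}{\rho^2\mu'}$, and
\[
\xi_k=n\begin{bmatrix}w_k^2/L'\\ L'u_k^2\\ \ell(\bar x_k)\end{bmatrix},\qquad
M=\begin{bmatrix}
1-\beta/2+4a^2\Theta&8(1+a^2)\Theta&96a^2\Theta/\rho^2\\
a^2\Theta&1-\beta/2&0\\
0&a^2+aC^2/\rho&1-\alpha\rho\mu'/4
\end{bmatrix}.
\]
Let $\mathbf v$ be the Perron vector of $M$, with entries summing to one.

\begin{corollary}[Matrix Form]\label{cor:matrix}
Let Assumption~\ref{as:PL} hold. Suppose that $\alpha$ satisfies the first two bounds in \eqref{eq:step} and
\begin{equation}\label{eq:oldstep}
\alpha\le\min\Big\{\frac\rho{2L'},\ \frac\beta{\rho\mu'},\ \frac{\sqrt{\beta/\Theta}}{4L'(1+12\Phi/\rho^2)^{1/4}},\ \frac\beta{16L'\Theta}\Big\}.
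\end{equation}
If $\bar x_0\in\cD(\cS,\delta)$ and $\xi_0\le\frac18n\mu'\rho^2\delta^2\mathbf v$, then the hypotheses of Theorem~\ref{thm:local} hold. Furthermore, $\xi_{k+1}\le M\xi_k$ for all $k$, and $\spr M\le1-\alpha\rho\mu'/8$.
\end{corollary}

Because $\spr M\ge M_{33}=1-\alpha\rho\mu'/4$, the rate in Theorem~\ref{thm:local} is at least as fast as the exact spectral radius of $M$.

\subsection{Two Corrections to the Original Statements}\label{sec:corr}
\emph{The initial tracking error.} In \cite{SCGS}, both $y_{i,0}$ and $\Lambda_i(x_{i,0})$ are set to zero by convention. The first pass then leaves every $x_i$ at $x_0$ and produces $y_i=\Lambda_i(x_0)$, so \eqref{eq:alg} generates the same iterates with the index shifted by one. The error $w_0$ created by this pass cannot be ignored. Let $x_0$ minimize $f$ on $\St$, and suppose that the $\grad f_i(x_0)$ are not all zero. The idle pass takes $\xi$ from zero to a nonzero nonnegative vector, so the matrix inequality can only start after it. Also, $\cL(\bar x_0)-\cL(\bar x_K)\le0$ by Lemma~\ref{lem:polar}(b), while $\X_1\ne\bar\X_1$. The global theorem therefore needs a term in $w_0$.

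\emph{The sign condition.} The P\L\ assumption of \cite{SCGS} bounds $|f-f^*|$, but the proof there also uses $\cL\ge f^*$ on $\cD(\cS,2\delta)$. Assumption~\ref{as:PL} asks for this only on the manifold, where it is automatic for global minimizers. To see that it is needed, take the textbook function $\varphi(b,c)=b^2+c^2(1+b)^3$. Its only critical point is a nondegenerate local minimum at the origin, and $\varphi(-2,2)=0$. Let $(n,d,r)=(1,3,1)$ and $\delta=1/5$. Put $f(x)=\varphi(20x_1,20x_2)$ within distance $1/2$ of the north pole, and extend $f$ smoothly with no other local minimizer of value $f^*=0$. By compactness, the bound on $|f-f^*|$ holds for some $\mu>0$. The point of the cap with $(x_1,x_2)=(-0.1,0.1)$ lies in $\cD(\cS,\delta)$, has $\xi_0=0$, and is not critical. By Lemma~\ref{lem:descent}, $\cL(\bar x_k)$ drops below $f^*$ at once and never increases, so it does not converge to $f^*$.

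\section{Conclusion}
Up to a geometric transient, the average iterate of DRFGT performs the landing method with a relative error of order $\alpha^2$. Both convergence theorems of \cite{SCGS}, corrected as above, follow from this fact and one descent inequality. Outside the safety check, the proof of \eqref{eq:key} uses only that the local fields are Lipschitz, so it may also be useful when other vector fields are tracked.

\section*{Appendix}

\subsection{A Useful Lemma}
For $x\in\St^{\epsilon/2}$ write the polar decomposition $x=x'P$, with $x'\in\St$ and $P=(x^\top x)^{1/2}$. The eigenvalues $\nu_j$ of $P$ satisfy $\nu_j\ge\sqrt{1-\epsilon/2}\ge\nu\triangleq1-\epsilon/3\ge3/4$. We have $\|x-x'\|^2=\sum_j(\nu_j-1)^2$, and the segment $[x',x]$ lies in $\St^{\epsilon/2}$. Since $\|\nabla p(x)\|^2=\sum_j\nu_j^2(\nu_j+1)^2(\nu_j-1)^2$ and $\nu_j(\nu_j+1)\ge2(1-\epsilon)$,
\begin{equation}\label{eq:pyth}
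\|\Lambda(x)\|^2\ge\|\grad f(x)\|^2+4\lambda^2(1-\epsilon)^2\|x-x'\|^2.
\end{equation}

\begin{lemma}\label{lem:polar}
For $x\in\St^{\epsilon/2}$,
\[
\text{\rm(a)}\ \ \|\nabla\cL(x)\|\le\tfrac58C\|\Lambda(x)\|,\qquad
\text{\rm(b)}\ \ 0\le\cL(x)-f(x')\le\tfrac{L'}2\|x-x'\|^2.
\]
\end{lemma}

\begin{proof}
At $x'$ we have $\cL(x')=f(x')$ and
\[
\nabla\cL(x')=\nabla f(x')-x'\sym(x'^\top\nabla f(x'))=(2I-x'x'^\top)\Lambda(x').
\]
Hence $\|\nabla\cL(x')\|\le2\|\Lambda(x')\|$. Lipschitz continuity and \eqref{eq:pyth} give
\[
\|\nabla\cL(x)\|\le2\|\Lambda(x)\|+3L'\|x-x'\|\le(1+C/2)\|\Lambda(x)\|,
\]
which proves (a) because $C\ge8$.

The matrix $x'^\top\nabla\cL(x')$ is skew-symmetric, so $\nabla\cL(x')$ is orthogonal to $x-x'=x'(P-I)$. Smoothness of $\cL$ now gives the upper bound in (b). For the lower bound, let $A=\sym(x^\top\nabla f(x))$, so that $\|A\|_2\le s$. Smoothness of $f$ gives $f(x')\le f(x)+\langle A,P^{-1}-I\rangle+\frac L2\|P-I\|^2$. Therefore
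\begin{align*}
\cL(x)-f(x')&\ge\tfrac\gamma4\|P^2-I\|^2-\big\langle A,\,P^{-1}-I+\tfrac12(P^2-I)\big\rangle-\tfrac L2\|P-I\|^2\\
&\ge\frac12\sum_j(\nu_j-1)^2\Big[\frac\gamma2(1+\nu_j)^2-s\Big(1+\frac2{\nu_j}\Big)-L\Big].
\end{align*}
Each bracket is nonnegative, since $(1+\nu_j)^2\ge3$ and \eqref{eq:gamma} gives $\gamma/2\ge L/3+s/\nu$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:rel}}

\noindent\textbf{Proof of Proposition~\ref{prop:rel}:}
We show by induction that $\bar x_k\in\St^{\epsilon/2}$ and $e_k\le\eta g_k+q^ke_0$; the other claims are obtained along the way. Both hold at $k=0$. Removing averages from the first update in \eqref{eq:alg} gives
\begin{equation}\label{eq:u}
L'u_{k+1}\le\sigma L'u_k+aw_k\le e_k.
\end{equation}

\emph{Safety.} Since $g_k\le B$ and $w_0\le B$, the induction hypothesis and \eqref{eq:step} give
\[
e_k\le\frac{3aB}{\tau^2}\le\min\Big\{\frac{3L'\epsilon}{20\sqrt n},\ \frac{3\lambda\epsilon^2}{16}\Big\}.
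\]
So at times $k$ and $k+1$, every agent is within $3\epsilon/20$ of the average. Any point this close to $\St^{\epsilon/2}$ lies in $\St^\epsilon$, because $\frac\epsilon2+2\cdot\frac65\cdot\frac{3\epsilon}{20}+(\frac{3\epsilon}{20})^2\le\epsilon$. Thus $x_{i,k}\in\St^\epsilon$, and \eqref{eq:avg} yields $\|D_k\|\le L'u_k$ and $\|\bar y_k\|\le B$. We also have $\|\bar y_k\|\le g_k+e_k\le\frac{11}8\hat L+\lambda\le2L'$. Hence $\alpha\|\bar y_k\|^2\le2aB\le\lambda\epsilon^2/8$.

Let $\Delta=\bar x_k^\top\bar x_k-I$ and $z=\bar x_k-t\bar y_k$ with $0\le t\le\alpha$. As $\bar x_k^\top\grad f(\bar x_k)$ is skew-symmetric,
\[
z^\top z-I=(1-2t\lambda)\Delta-2t\lambda\Delta^2-2t\sym(\bar x_k^\top D_k)+t^2\bar y_k^\top\bar y_k.
\]
Here $2t\lambda\le a\le1$, so the norm is at most $\frac\epsilon2-t\lambda\epsilon+t\lambda\epsilon^2(\frac12+\frac9{20}+\frac18)\le\frac\epsilon2$. This proves $[\bar x_k,\bar x_{k+1}]\subset\St^{\epsilon/2}$, and then $x_{i,k+1}\in\St^\epsilon$.

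\emph{Relative error.} The Lipschitz bounds now apply between times $k$ and $k+1$. From $\X_{k+1}-\X_k=(\W-I)(\X_k-\bar\X_k)-\alpha\Y_k$ and the second update in \eqref{eq:alg},
\begin{equation}\label{eq:w}
w_{k+1}\le\sigma w_k+2L'u_k+aw_k+a\|\bar y_k\|.
\end{equation}
Add $2a/\tau$ times \eqref{eq:w} to the first inequality in \eqref{eq:u}, and use $a\le\tau^2/32$:
\[
e_{k+1}\le\Big(\sigma+\frac{4a}\tau\Big)L'u_k+\Big(\sigma+\frac\tau2+a\Big)\frac{2a}\tau w_k+\frac{2a^2}\tau\|\bar y_k\|
\le\Big(q-\frac\tau{32}\Big)e_k+\frac25\tau\eta\|\bar y_k\|.
\]
The field, in contrast, changes slowly: $g_{k+1}\ge g_k-a\|\bar y_k\|$. Since $\frac25\tau+a\le1-q$ and $(1-q)\eta\le\tau/32$,
\[
e_{k+1}-\eta g_{k+1}\le\Big(q-\frac\tau{32}\Big)e_k-\eta g_k+(1-q)\eta(g_k+e_k)\le q(e_k-\eta g_k).
\]
This is \eqref{eq:key}, and it closes the induction.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:descent}:}
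Apply smoothness of $\cL$ along $[\bar x_k,\bar x_{k+1}]$, followed by Proposition~\ref{prop:AVGA}, Lemma~\ref{lem:polar}(a) and $a\le\rho/2$:
\[
\frac{\cL(\bar x_{k+1})-\cL(\bar x_k)}\alpha\le-\rho g_k^2+\frac58Cg_k\|D_k\|+\frac\rho4(g_k+\|D_k\|)^2.
\]
As $\rho\le\frac12$ and $C\ge8$, the mixed terms total at most $\frac23Cg_k\|D_k\|\le\frac\rho4g_k^2+\frac{4C^2}{9\rho}\|D_k\|^2$, and $\frac{4C^2}{9\rho}+\frac\rho4\le\frac{C^2}{2\rho}$. This proves the first inequality. The second follows from $\|D_k\|^2\le2\eta^2g_k^2+2q^{2k}e_0^2$ and $\eta\le\rho/(2C)$.\qed

\subsection{Proofs in Section~\ref{sec:global}}

\noindent\textbf{Proof of Theorem~\ref{thm:global}:}
$R_K$ is bounded because $\St^{\epsilon/2}$ is compact. Summing Lemma~\ref{lem:descent} and using $\sum_kq^{2k}\le3/(2\tau)$ gives the first bound. By \eqref{eq:u} and \eqref{eq:rel}, $L'^2u_{k+1}^2\le\frac54\eta^2g_k^2+5q^{2k}e_0^2$. Summing this and inserting the first bound gives the second.\qed

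\subsection{Proofs in Section~\ref{sec:local}}

\noindent\textbf{Proof of Lemma~\ref{lem:growth}:}
We first show that
\begin{equation}\label{eq:PL}
0\le\ell\le\|\Lambda\|^2/\mu'\qquad\text{on }\ U=\{x\in\St^{\epsilon/2}\mid\dist(x,\cS)<16\delta/9\}.
\end{equation}
For $x\in U$ and $z\in\St$,
\[
\|x-z\|^2=\|x-x'\|^2+\langle P,(x'-z)^\top(x'-z)\rangle\ge\sqrt{5/8}\,\|x'-z\|^2\ge(8/9)^2\|x'-z\|^2.
\]
So $\dist(x',\cS)<2\delta$, and Assumption~\ref{as:PL} applies at $x'$. Lemma~\ref{lem:polar}(b) then gives $\ell(x)\ge0$. Changing the three factors of $\sk(\nabla f(x)x^\top)x$ one at a time shows that $\|\grad f(x)-\grad f(x')\|\le(3+2\epsilon)\hat L\|x-x'\|$. Hence
\[
\ell(x)\le\frac{\|\grad f(x')\|^2}{2\mu}+\frac{L'}2\|x-x'\|^2
\le\frac{\|\grad f(x)\|^2}\mu+\Big(\frac{(3+2\epsilon)^2\hat L^2}\mu+\frac{L'}2\Big)\|x-x'\|^2,
\]
and \eqref{eq:PL} follows from \eqref{eq:pyth}.

Now let $x$ be as in the lemma, and solve $\dot z=-\Lambda(z)$ with $z(0)=x$. The field is $C^1$ and $\frac{d}{dt}p(z)=-\lambda\|\nabla p(z)\|^2\le0$. So the solution is unique, exists for all $t\ge0$, and stays in $\St^{\epsilon/2}$. Unless it is constant, $\ell(z)$ strictly decreases by Proposition~\ref{prop:AVGA}. In that case, up to the first exit from $U$, \eqref{eq:PL} gives $\ell(z)>0$ and
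\[
-\frac d{dt}\sqrt{\ell(z)}\ge\frac{\rho\|\Lambda(z)\|^2}{2\sqrt{\ell(z)}}\ge\frac{\rho\sqrt{\mu'}}2\|\dot z\|.
\]
In either case the length travelled is at most $\frac2\rho\sqrt{\ell(x)/\mu'}\le2\delta/\sqrt7<7\delta/9$. Thus $z$ never leaves $U$ and converges to a point $z_\infty\in U$ with $\Lambda(z_\infty)=0$. By \eqref{eq:pyth} and \eqref{eq:PL}, $z_\infty\in\St$ and $f(z_\infty)=f^*$. Since $f\ge f^*$ nearby on $\St$, we have $z_\infty\in\cS$. The length bound is therefore the claimed bound on $\dist(x,\cS)$.

Finally, Lipschitz continuity gives $\|\Lambda(z(t))\|\ge\exp(-L't)\|\Lambda(x)\|$, so $\ell(x)\ge\rho\int_0^\infty\|\Lambda(z)\|^2\,dt\ge\frac\rho{2L'}\|\Lambda(x)\|^2$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:local}:}
Suppose that $\bar x_k\in\cD(\cS,\delta)$ and $V_k\le V_0$, as is true for $k=0$. Then Lemma~\ref{lem:growth} applies to $\bar x_k$. With Lemma~\ref{lem:descent} and \eqref{eq:small}, it gives
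\[
V_{k+1}\le\Big(1-\frac{\alpha\rho\mu'}4\Big)\ell(\bar x_k)+\Big(q^2+\frac\tau2\Big)Eq^{2k}\le\Big(1-\frac{\alpha\rho\mu'}4\Big)V_k.
\]
It also gives $\ell(\bar x_k)\ge0$ and $\dist(\bar x_k,\cS)\le7\delta/9$. Since $\Lambda$ vanishes on $\cS$, we have $g_k\le L'\delta$. From $E\le V_0$ we get $\alpha^2e_0^2\le\alpha\mu'\delta^2/C^2\le\delta^2/64$. By \eqref{eq:rel},
\[
\|\bar x_{k+1}-\bar x_k\|\le2\alpha g_k+\alpha e_0\le\delta/16+\delta/8<2\delta/9.
\]
So $\bar x_{k+1}\in\cD(\cS,\delta)$, which closes the induction. The last assertion follows from Lemma~\ref{lem:growth} and \eqref{eq:rel}.\qed

\subsection{Recovering the Matrix Form}

\noindent\textbf{Proof of Corollary~\ref{cor:matrix}:}
\emph{Step size.} We have $\beta/\Theta\le2\tau^2$ by \eqref{eq:gap}, and $\Phi\ge C^2$ by \eqref{eq:const}. The third bound in \eqref{eq:oldstep} thus gives $a^2\le\rho\tau^2/(8\sqrt{12}\,C)$, so \eqref{eq:step} holds.

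\emph{Spectral radius.} By \eqref{eq:oldstep}, both $a^2\Theta^2$ and $a^4\Theta^2(1+12\Phi/\rho^2)$ are at most $\beta^2/256$. Also $M_{32}\le\alpha\rho\mu'\Phi/8$. For $h=(\beta/(4a^2\Theta),1,\Phi)^\top$, the three ratios $(Mh)_j/h_j$ are therefore at most
\[
1-\frac\beta2+\frac\beta{64}+\frac\beta4,\qquad1-\frac\beta4,\qquad1-\frac{\alpha\rho\mu'}8.
\]
As $\alpha\rho\mu'\le\beta$, the last number is the largest, and it bounds $\spr M$.

\emph{Initial condition.} Put $c=\mu'\rho^2\delta^2/8$. The last two rows of $M\mathbf v\le\mathbf v$ give $a^2v_1\le\tau^2v_2$ and $aC^2v_2/\rho\le\alpha\rho\mu'/4\le\tau/512$. From $\xi_0\le nc\mathbf v$ we get $e_0\le3\sqrt{L'cv_2}$, hence $E\le18c/512\le c/7$. So $V_0\le8c/7=\mu'\rho^2\delta^2/7$. Theorem~\ref{thm:local} applies, and Lemma~\ref{lem:growth} holds at every $\bar x_k$.

\emph{The three rows.} Cauchy--Schwarz gives $(\sigma b_1+b_2)^2\le(1-\beta/2)b_1^2+\Theta b_2^2$ for all reals $b_1,b_2$. Applied to \eqref{eq:u}, this is the second row of $\xi_{k+1}\le M\xi_k$. Applied to \eqref{eq:w}, it gives the first row, because $\|\bar y_k\|\le L'u_k+g_k$,
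\[
(2L'u_k+aw_k+aL'u_k+ag_k)^2\le8L'^2u_k^2+4a^2w_k^2+8a^2L'^2u_k^2+8a^2g_k^2,
\]
and $g_k^2\le2L'\ell(\bar x_k)/\rho$. The third row follows from the first inequality of Lemma~\ref{lem:descent}, with $\|D_k\|\le L'u_k$ and $g_k^2\ge\mu'\ell(\bar x_k)$.\qed

\begin{thebibliography}{99}
\bibitem{AP} P. Ablin and G. Peyr\'e, ``Fast and accurate optimization on the orthogonal manifold without retraction,'' in \emph{Proc. AISTATS}, 2022, pp. 5636--5657.
\bibitem{SCGS} Y. Sun, S. Chen, A. Garcia, and S. Shahrampour, ``Retraction-free decentralized non-convex optimization with orthogonal constraints,'' arXiv:2405.11590, 2024.
\bibitem{AVGA} P. Ablin, S. Vary, B. Gao, and P.-A. Absil, ``Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024; arXiv:2303.16510.
\bibitem{GLY} B. Gao, X. Liu, and Y.-X. Yuan, ``Parallelizable algorithms for optimization problems with orthogonality constraints,'' \emph{SIAM J. Sci. Comput.}, vol. 41, pp. A1949--A1983, 2019.
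\bibitem{SCGS2} Y. Sun, S. Chen, A. Garcia, and S. Shahrampour, ``Local linear convergence of infeasible optimization with orthogonal constraints,'' arXiv:2412.05689, 2024.
\bibitem{Loj} S. \L ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}, Univ. Bologna, 1984.
\bibitem{KNS} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.
\bibitem{RB} Q. Rebjock and N. Boumal, ``Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions,'' \emph{Math. Program.}, 2024.
\bibitem{DS} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 2, 2016.
\bibitem{QL} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
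\bibitem{CGHS} S. Chen, A. Garcia, M. Hong, and S. Shahrampour, ``Decentralized Riemannian gradient descent on the Stiefel manifold,'' in \emph{Proc. ICML}, 2021.
\bibitem{WL} L. Wang and X. Liu, ``Decentralized optimization over the Stiefel manifold by an approximate augmented Lagrangian function,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.
\bibitem{XKK} R. Xin, U. A. Khan, and S. Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{BLL} Y. Bai, Y. Liu, and L. Luo, ``On the complexity of finite-sum smooth optimization under the Polyak--\L ojasiewicz condition,'' arXiv:2402.02569, 2024.
\bibitem{Alg} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{LH} S. Li and J. Hu, ``A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold,'' arXiv:2604.23754, 2026.
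\bibitem{Tem} R. Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed. Springer, 1997.
\bibitem{Pol} B. T. Polyak, \emph{Introduction to Optimization}. Optimization Software, 1987.
\end{thebibliography}

\end{document}
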